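# The Exact Price of Imputation in Anomaly Detection with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao and Fan [2024] observed that imputers trained on normal data make incomplete anomalies look normal, and proposed an end-to-end detector in response. We determine how much such a detector can gain when entries are missing completely at random with rate $\delta$ and the dimension grows. We measure an imputer by its *effective missing rate*: the lowest rate $\gamma$ such that every anomaly distribution reliably detectable from incomplete data at rate $\gamma$ is also reliably detectable from the imputed data, without the mask.

For independent uniform $q$-ary features, we find the optimal effective missing rate over **all** imputers that keep the observed entries and fill in valid feature values. With binary features and 20% missing entries, it is about 37.7%. Below this rate, every imputer reduces some reliably detectable anomaly distribution to chance level for every detector. Above it, one randomized imputer, whose seed is known to the detector and independent of the anomalies, preserves them all.

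We also analyze the ideal generative imputer, which samples from the true conditional distribution of normal data. Its effective missing rate is exactly $\delta\ln(e/\delta)$ for i.i.d. continuous features and at most that for mixtures of a bounded number of product distributions. Under unrestricted dependence it can equal one. The results are information-theoretic and impose no computational limits.

## 1 Introduction

Anomaly detection (AD) asks whether a new sample comes from the distribution of normal data. Samples in questionnaires, rating tables and biological assays are often incomplete, and the usual remedy is to fill the gaps before running a detector. Xiao and Fan [2024] call this strategy "impute-then-detect". They show experimentally that it suffers from *imputation bias*: the filled values resemble normal data and dilute the evidence of abnormality. Their method, ImAD, trains the imputer and the detector jointly with pseudo-abnormal samples.

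Their guarantees concern the scores of the trained networks and do not compare the two strategies. Two questions remain. Could a better imputer, still built from normal data alone, remove the bias? And how large can the advantage of an end-to-end method be?

A difference in AUROC is too coarse to answer the second question, since we will see that it can approach its maximum of $1/2$. We instead ask how many additional missing entries do the same damage as imputation. For entries missing completely at random and detectors that see the completed sample without its mask, our contributions are as follows.

- We prove a lower bound for every imputer of independent uniform $q$-ary features that keeps the observed entries and stays in the alphabet. The imputer may be randomized, couple all coordinates and know the normal distribution exactly.
- We construct a randomized imputer that matches this bound at every missing rate. This gives the exact worst-case advantage of end-to-end detection in that model.
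- We compute the effective missing rate of the ideal generative imputer for i.i.d. finite-valued or continuous features. The upper bound extends to latent class models, and we show that some restriction on dependence is necessary.

## 2 Related Work

**Imputation for detection and prediction.** Dietterich and Zemicheal [2018], Xiao and Fan [2024] and Park et al. [2026] compare imputation strategies for AD experimentally. Nicolae et al. [2008] discuss the effect of imputing under the null hypothesis in parametric tests. For features with a density, Le Morvan et al. [2021] prove that almost every smooth deterministic imputation permits Bayes optimal prediction, because the mask can be recovered from the completed sample. Bertsimas et al. [2021] show that mode imputation of a discrete feature is suboptimal. Feng et al. [2023] use informative missingness to prove a loss for every imputer. Our masks carry no information about abnormality, and we determine the size of the loss for the best imputer.

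**Comparison of channels.** Samorodnitsky [2016], Polyanskiy and Wu [2017] and Vandenbroucque et al. [2026] bound the information surviving noise from above by that surviving erasures. We need the opposite direction, which Belzig et al. [2024] study as reverse data processing. The closest result is due to Nair [2010]: under a uniform input, a binary symmetric channel is less noisy than an erasure channel of no greater capacity. This gives the relative entropy version of our constant $\ell_{1/2}$. The function behind $\ell_0$ appears in relative entropy comparisons such as those of Gao and Rouzé [2022]. These works analyze given channels, whereas our main theorem optimizes over arbitrary imputers and concerns testing errors.

**Borrowed techniques.** We use the standard coordinate-by-coordinate tensorization argument [Polyanskiy and Wu, 2017] and soft covering [Han and Verdú, 1993]. Our shadow estimate is of Kruskal–Katona type. Its proof combines the blowing-up method of Ahlswede et al. [1976] with a convexity argument modeled on Wyner and Ziv [1973]. Our imputer adapts coding for memories with defective cells [Kuznetsov and Tsybakov, 1974].

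## 3 Main Results

### 3.1 Problem Formulation and Motivation

Let $P$ and $Q$ be the distributions of normal and abnormal samples $\mathbf x\in\mathcal X^m$, where $\mathcal X$ is a standard Borel space. Fix $\delta\in(0,1)$. Each coordinate belongs to the missing set $M$ with probability $\delta$, independently of the other coordinates and of $\mathbf x$. The channel $\mathcal E_\delta$ outputs $M$ and the entries outside $M$. An end-to-end detector is any test of this output.

An *imputer* $\mathcal I$ maps the incomplete sample, possibly at random, to a vector $\mathbf y\in\mathcal X^m$ with $y_i=x_i$ for $i\notin M$. It may use a seed $\omega$ independent of $(\mathbf x,M)$, such as its trained weights. The subsequent detector sees $(\omega,\mathbf y)$. We also write $\mathcal I$ for the whole channel $\mathbf x\mapsto(\omega,\mathbf y)$.

For a channel $W$, the smallest possible sum of false alarm and miss probabilities is

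$$R(P,Q;W)=1-\mathrm{TV}(PW,QW).$$

If $R\to0$, detection is reliable. If $R\to1$, every anomaly score has AUROC tending to $1/2$.

**Definition 3.1.** The *effective missing rate* of imputers $\mathcal I_m$ for normal distributions $P_m$ is the infimum of all $\gamma\in(0,1]$ such that, for every sequence $Q_m$,

$$R(P_m,Q_m;\mathcal E_\gamma)\to0\quad\Longrightarrow\quad R(P_m,Q_m;\mathcal I_m)\to0.$$

The imputer is chosen before $Q$, which expresses that it is built from normal data alone. The order matters. On a finite alphabet, an imputer that knows $Q$ can run the optimal test and use one missing entry to encode the verdict in the sum of the coordinates modulo $|\mathcal X|$.

### 3.2 The Critical Rates

Let $h$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy, both in nats. For $u\in[0,1]$ and $0<\mu\le1/2$, define

$$\ell_\mu(u)=1-\frac{d(u\mu\|\mu)}{d(0\|\mu)},\qquad \ell_0(u)=\lim_{\mu\downarrow0}\ell_\mu(u)=u\ln\frac eu. \tag{1}$$

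Each $\ell_\mu$ is strictly concave and increases from $0$ to $1$.

The function $a(u)=h(u)/u$ has derivative $u^{-2}\ln(1-u)$, so it decreases from $\infty$ to $0$ on $(0,1]$. For an integer $q\ge2$, define $w\in(\delta,1]$ and $\delta^*$ by

$$a(w)=\max\{a(\delta)-\ln q,\ 0\},\qquad \delta^*=\frac{\delta}{w}\,\ell_{1/q}(w). \tag{2}$$

Informally, the mask has entropy $a(\delta)$ per missing entry, and a filled value can convey $\ln q$ nats about it. The remaining uncertainty is that of missing entries scattered with density $w$ inside a known set.

### 3.3 Construction of the Imputer

Let $\mathcal X=[q]$, fix $u\in(\delta,w)$, and put $b=\delta/u$. The imputer $\mathcal I^u$ uses the filled values to announce a set of about $bm$ coordinates that contains $M$.

The seed assigns a set $\tau(\mathbf y)\subseteq[m]$ independently to each $\mathbf y\in[q]^m$. Its size is uniform on $\{0,\dots,m\}$, and given its size the set is uniform. On a sample with $|M|=k$, the imputer does the following.

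1. Draw $t=k+\mathrm{Binomial}\big(m-k,\frac{b-\delta}{1-\delta}\big)$.
2. Call a completion $\mathbf y$ *good* if $|\tau(\mathbf y)|=t$ and $M\subseteq\tau(\mathbf y)$.
3. Output a uniformly random good completion, or an arbitrary completion if none is good.

### 3.4 Theoretical Guarantees

Our main theorem (proved in Appendix B) shows that this construction is optimal.

**Theorem 3.2.** *Fix $q\ge2$ and $\delta\in(0,1)$, and let $P_m$ be uniform on $[q]^m$.*

*(a) For every $\gamma\in(0,\delta^*)$ and every sequence of imputers $\mathcal I_m$, there are distributions $Q_m$ such that*

$$R(P_m,Q_m;\mathcal E_\gamma)\to0\qquad\text{and}\qquad R(P_m,Q_m;\mathcal I_m)\to1.$$

*(b) For every $\gamma\in(\delta^*,1)$, there are $u\in(\delta,w)$ and $c>0$ such that, uniformly over all $Q$,*

$$R(P_m,Q;\mathcal I^u)\le 2R(P_m,Q;\mathcal E_\gamma)^c+o(1).$$

*Hence the infimum of the effective missing rate over all imputers is $\delta^*$.*

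If $h(\delta)>\delta\ln q$, then $w<1$ and $\delta^*>\delta$. Part (a) then says that unlimited normal training data and computation cannot remove imputation bias. Part (b) limits what ImAD or any other end-to-end method can gain over the best two-stage method. For fixed $q$ and $\delta\to0$, equation (2) gives $w\sim q\delta$ and

$$\delta^*\sim\frac{\delta\ln(1/\delta)}{q\ln\frac q{q-1}},$$

so the unavoidable inflation factor $\delta^*/\delta$ is unbounded.

Generative imputers such as GAIN [Yoon et al., 2018] aim to sample from the conditional distribution of $P$ given the observed entries. Let $\mathcal S_P$ be the imputer that does this exactly, using any version of the conditional distribution. We analyze it under a latent class assumption.

**Assumption 3.3.** $P$ is a mixture of $K$ product distributions on $\mathcal X^m$. Either $\mu=0$, with no further restriction, or $0<\mu\le1/2$, $\mathcal X$ is finite, and every marginal of every component gives each symbol mass at least $\mu$.

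**Theorem 3.4.** *(a) For every $\gamma\in(\ell_\mu(\delta),1)$ there is $c=c(\mu,\delta,\gamma)>0$ such that, under Assumption 3.3, for every $m$ and $Q$,*

$$R(P,Q;\mathcal S_P)\le 2K\,R(P,Q;\mathcal E_\gamma)^c.$$

*(b) Let $P_m=\pi^{\otimes m}$, where either $\pi$ is atomless and $\mu=0$, or $\mathcal X$ is finite and the smallest mass of $\pi$ is $\mu\in(0,1/2]$. For every $\gamma\in(0,\ell_\mu(\delta))$, there are $Q_m$ with $R(P_m,Q_m;\mathcal E_\gamma)\to0$ and $R(P_m,Q_m;\mathcal S_{P_m})\to1$. The effective missing rate is therefore exactly $\ell_\mu(\delta)$.*

The proof is in Appendix C. Part (a) is dimension-free and assumes nothing about the anomalies. The next result (proved in Appendix D) shows that it needs a restriction on $P$.

**Proposition 3.5.** *For even $m$, let $P_m$ be uniform on the binary vectors with exactly $m/2$ ones. For every $\delta\in(0,1)$ there are product distributions $Q_m$ such that $R(P_m,Q_m;\mathcal S_{P_m})\to1$, while $R(P_m,Q_m;\mathcal E_\gamma)\le e^{-\Omega(m)}$ for every fixed $\gamma<1$.*

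Here the effective missing rate is one. Since $P_m$ is a mixture of at most $2^m$ point masses, the factor $K$ in Theorem 3.4(a) cannot be replaced by $K^{o(1)}$ when $\mu=0$.

**Unknown anomalies.** An unsupervised detector must handle many anomaly distributions at once. For a finite family, the minimax theorem says that the best worst-case error of a single test is the maximum of $R$ over mixtures of the family. Theorems 3.2(b) and 3.4(a) hold uniformly in $Q$, so they also hold for this worst-case error, whatever the size of the family.

## 4 Numerical Illustration

Table 1 evaluates (1) and (2). It includes the missing rates $0.2$ and $0.5$ used in the main experiments of Xiao and Fan [2024].

**Table 1:** Effective missing rates for i.i.d. features, rounded to two decimals.

| Actual missing rate $\delta$ | 0.05 | 0.20 | 0.50 | 0.80 |
|---|---|---|---|---|
| Best imputer, fair bits | 0.14 | 0.38 | 0.62 | 0.80 |
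| Ideal generative imputer, fair bits | 0.17 | 0.47 | 0.81 | 0.97 |
| Ideal generative imputer, continuous features | 0.20 | 0.52 | 0.85 | 0.98 |

For continuous features, perfectly resampling one fifth of the entries is, in the worst case, as damaging as deleting more than half of them.

## 5 Conclusion

We determined the worst-case cost of imputation for the best imputer on independent uniform categorical features, and for the ideal generative imputer on i.i.d. finite-valued or continuous features. The cost disappears if the detector receives the mask or can read it from out-of-range filled values. Our hard anomalies and optimal imputer come from random coding, and we make no claim about computational efficiency. The best imputer for general normal distributions, and the case of informative missingness, remain open.

## A Tools for Comparing Channels

For $\alpha\in[1/2,1)$, let $G(P,Q)=\int(dP)^{1-\alpha}(dQ)^\alpha$. For $s,t\ge0$,

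$$\min(s,t)\le s^{1-\alpha}t^\alpha\le\min(s,t)^{1-\alpha}(s+t)^\alpha.$$

Integrating and applying Hölder's inequality gives

$$R(P,Q;W)\le G(PW,QW)\le2R(P,Q;W)^{1-\alpha}. \tag{3}$$

**Lemma A.1.** *Let $P=\bigotimes_i\pi_i$ and $W=\bigotimes_iW_i$. Suppose that for every $i$ and every distribution $\nu$ on $\mathcal X$,*

$$1-G(\pi_iW_i,\nu W_i)\ge(1-\gamma)\big(1-G(\pi_i,\nu)\big).$$

*Then $G(PW,QW)\le G(P\mathcal E_\gamma,Q\mathcal E_\gamma)$ for every $Q$.*

*Proof.* On one coordinate, $G(\pi_i\mathcal E_\gamma,\nu\mathcal E_\gamma)=\gamma+(1-\gamma)G(\pi_i,\nu)$, so the hypothesis is the claim for $m=1$. Replace the channels $W_i$ by $\mathcal E_\gamma$ one at a time. At step $i$, let $O$ be the outputs of the other coordinates. Given $O=o$, the input $x_i$ has law $\pi_i$ under $P$ and some law $\nu_o$ under $Q$. With a channel $C$ at coordinate $i$, the value of $G$ for the joint outputs is

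$$\int G(\pi_iC,\nu_oC)\,(dP_O)^{1-\alpha}(dQ_O)^\alpha.$$

By hypothesis, the replacement cannot decrease the integrand. ∎

Let $N_u$ keep a coordinate with probability $1-u$ and otherwise redraw it from $\pi$. The next lemma is proved in Appendix E.

**Lemma A.2.** *Suppose $\mu=0$, or $\mathcal X$ is finite and all masses of $\pi$ are at least $\mu\in(0,1/2]$. Put $\kappa_\alpha=\alpha$ in the first case and $\kappa_\alpha=\alpha\mu^{1-\alpha}$ in the second. For all $\nu$ and $u\in(0,1)$,*

$$1-G(\pi,\nu N_u)\ge\kappa_\alpha\big(1-\ell_\mu(u)\big)\big(1-G(\pi,\nu)\big).$$

Note that $\kappa_\alpha\to1$ as $\alpha\to1$.

For the lower bounds, let $(V,\mathbf x)$ be a random pair with $V$ finite-valued and $\mathbf x\sim P$. Write $P^v$ for the law of $\mathbf x$ given $V=v$, and set

$$\iota_W(v,z)=\ln\frac{d(P^vW)}{d(PW)}(z).$$

Let $\iota_W$ denote its value at $V$ and the output of $W$ on $\mathbf x$.

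**Lemma A.3.** *Consider such a pair and channels $W,W'$ for each $m$. Suppose $0\le r'<r$ are constants with $\Pr(\iota_W\ge rm)\to1$ and $\Pr(\iota_{W'}\le r'm)\to1$. Then there are $Q_m$ with $R(P_m,Q_m;W)\to0$ and $R(P_m,Q_m;W')\to1$.*

*Proof.* Draw $n=\lceil e^{(r+r')m/2}\rceil$ independent copies $v_1,\dots,v_n$ of $V$, and let $Q=\frac1n\sum_jP^{v_j}$.

For $W$, flag $z$ if $\iota_W(v_j,z)\ge rm$ for some $j$. Markov's inequality and a union bound give

$$\mathbb E\,R(P,Q;W)\le ne^{-rm}+\Pr(\iota_W<rm)\to0.$$

The density of $QW'$ with respect to $PW'$ is $\frac1n\sum_je^{\iota_{W'}(v_j,z)}$, whose mean over the $v_j$ is one. Split it as $D_1+D_2$, where $D_1$ contains the terms with $\iota_{W'}(v_j,z)\le r'm$. For almost every $z$,

$$\operatorname{Var}D_1\le e^{r'm}/n,\qquad \mathbb E|D_2-\mathbb ED_2|\le2\mathbb ED_2.$$

Integrating against $PW'$ yields

$$\mathbb E\,\mathrm{TV}(PW',QW')\le\tfrac12\sqrt{e^{r'm}/n}+\Pr(\iota_{W'}>r'm)\to0.$$

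Choose $v_1,\dots,v_n$ for which $R(P,Q;W)+\mathrm{TV}(PW',QW')$ is at most its expectation. ∎

## B Proof for Theorem 3.2

Call $M\subseteq[m]$ *typical* if $\big||M|-\delta m\big|\le m^{2/3}$. Let $\mathrm{thin}(M)$ keep each element of $M$ independently with probability $1/q$. Define $\Gamma$ on $[0,\infty)$ by

$$\Gamma(a(u))=h(u/q)/u,\qquad 0<u\le1.$$

The following lemma is proved in Appendix F.

**Lemma B.1.** *The function $\Gamma$ is increasing, convex and $1$-Lipschitz. Let $\mathcal B$ be a family of subsets of $[m]$, and let $\mathcal M$ be a nonempty family of typical sets, each satisfying $\Pr(\mathrm{thin}(M)\in\mathcal B)\ge1/m$. Then, uniformly over the two families,*

$$\ln|\mathcal B|\ge\delta m\,\Gamma\!\left(\frac{\ln|\mathcal M|}{\delta m}\right)-o(m).$$

### B.1 Part (a)

Put $L=\ln\frac q{q-1}$. Expanding (1) gives

$$L\,\ell_{1/q}(w)=h(w/q)-(w/q)\ln(q-1). \tag{4}$$

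Let $V$ be uniform on $[q]^m$. Given $V$, draw the $x_i$ independently and uniformly from $[q]\setminus\{V_i\}$. Then $\mathbf x\sim P_m$. Each observed coordinate contributes $L$ to $\iota_{\mathcal E_\gamma}$, so $\iota_{\mathcal E_\gamma}/m\to(1-\gamma)L$ in probability. By Lemma A.3, it suffices to show that for every $\varepsilon>0$,

$$\Pr\big(\iota_{\mathcal I}\le m[(1-\delta^*)L+\varepsilon]\big)\to1. \tag{5}$$

The seed is independent of $(V,\mathbf x,M)$, so we condition on it. All estimates below are uniform over imputers.

**Step 1: the information density.** Let $B=\{i:V_i=y_i\}$. The imputer sees only $M$ and the entries outside $M$, and it preserves those entries. Hence, given $(M,\mathbf y)$, the $V_i$ are independent, uniform on $[q]$ for $i\in M$, and uniform on $[q]\setminus\{y_i\}$ otherwise.

It follows that $B$ has the law of $\mathrm{thin}(M)$ given $(M,\mathbf y)$. Also, given $(B,\mathbf y)$, the vector $V$ is uniform on $(q-1)^{m-|B|}$ possibilities. Writing $p(\cdot\mid\mathbf y)$ for the conditional law of $B$, Bayes' rule gives

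$$\iota_{\mathcal I}=mL+|B|\ln(q-1)+\ln p(B\mid\mathbf y). \tag{6}$$

**Step 2: few masks produce a likely $B$.** For each $\mathbf y$ of positive probability, define

$$\mathcal B_{\mathbf y}=\big\{B':p(B'\mid\mathbf y)\ge e^{-\delta m(\Gamma(a(w))-\varepsilon)}\big\},$$

$$\mathcal M_{\mathbf y}=\big\{M'\text{ typical}:\Pr(\mathrm{thin}(M')\in\mathcal B_{\mathbf y})\ge1/m\big\}.$$

Then $|\mathcal B_{\mathbf y}|\le e^{\delta m(\Gamma(a(w))-\varepsilon)}$. If $\mathcal M_{\mathbf y}$ is nonempty and $m$ is large, Lemma B.1 gives

$$\Gamma\!\left(\frac{\ln|\mathcal M_{\mathbf y}|}{\delta m}\right)\le\Gamma(a(w))-\frac\varepsilon2.$$

Since $\Gamma$ is increasing and $1$-Lipschitz,

$$|\mathcal M_{\mathbf y}|\le e^{\delta m(a(w)-\varepsilon/2)}. \tag{7}$$

**Step 3: the true mask is rarely one of them.** If $w=1$, then $a(w)=0$ and (7) forces every $\mathcal M_{\mathbf y}$ to be empty. Otherwise $a(w)=a(\delta)-\ln q$. The event $\{M=M',\mathbf y=\mathbf y'\}$ requires $\mathbf x$ to agree with $\mathbf y'$ outside $M'$. For typical $M'$, its probability is therefore at most

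$$\Pr(M=M')\,q^{|M'|-m}=q^{-m}e^{-\delta m\,a(w)+o(m)}.$$

Summing over $\mathbf y'$ and $M'\in\mathcal M_{\mathbf y'}$ and using (7), we obtain $\Pr(M\in\mathcal M_{\mathbf y})\le e^{-\delta\varepsilon m/2+o(m)}$. In both cases,

$$\Pr(B\in\mathcal B_{\mathbf y})\le\Pr(M\text{ is not typical})+\Pr(M\in\mathcal M_{\mathbf y})+1/m\to0.$$

Finally, $|B|/m\to\delta/q$ in probability. By (6) and (4), with probability tending to one,

$$\frac{\iota_{\mathcal I}}m\le L+\frac\delta q\ln(q-1)-\frac\delta wh(w/q)+\delta\varepsilon+o(1)=(1-\delta^*)L+\delta\varepsilon+o(1).$$

This proves (5). ∎

### B.2 Part (b)

Choose $u\in(\delta,w)$ close enough to $w$ that $b\,\ell_{1/q}(u)<\gamma$, where $b=\delta/u$. Let $\pi$ be uniform on $[q]$.

Consider the following product channel $W$. Each coordinate joins a set $T$ with probability $b$, and each element of $T$ joins $M$ with probability $u$. The entries in $M$ are redrawn uniformly, giving $\mathbf y$. The output is $(T,\mathbf y)$. On one coordinate, Lemma A.2 gives

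$$\begin{aligned}1-G(\pi W_i,\nu W_i)&=(1-b)\big(1-G(\pi,\nu)\big)+b\big(1-G(\pi,\nu N_u)\big)\\&\ge\kappa_\alpha\big(1-b\,\ell_{1/q}(u)\big)\big(1-G(\pi,\nu)\big).\end{aligned}$$

For $\alpha$ close to one, the coefficient is at least $1-\gamma$. Lemma A.1 and (3) imply

$$R(P_m,Q;W)\le2R(P_m,Q;\mathcal E_\gamma)^{1-\alpha}. \tag{8}$$

It remains to simulate $W$. Fix $\mathbf x$. The pair $(M,|T|)$ under $W$ has the same law as $(M,t)$ under $\mathcal I^u$. Given this pair, $W$ outputs a uniform completion and an independent uniform superset of $M$ of size $t$.

Under $\mathcal I^u$, the $q^k$ completions are good independently, each with probability

$$\rho=\frac{\binom{m-k}{t-k}}{(m+1)\binom mt}=\frac{\binom tk}{(m+1)\binom mk}.$$

Conditional on the existence of a good completion, the output $\mathbf y$ is uniform by symmetry, and $\tau(\mathbf y)$ is an independent uniform superset of $M$ of size $t$. This is the same law as under $W$.

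With probability $1-o(1)$, we have $k=\delta m+O(m^{2/3})$ and $t=bm+O(m^{2/3})$. Stirling's formula then gives

$$q^k\rho=\exp\big(\delta m[\ln q+a(u)-a(\delta)]+o(m)\big).$$

The bracket is positive because $a(u)>a(w)\ge a(\delta)-\ln q$. The probability that no completion is good is thus at most $e^{-q^k\rho}\to0$.

So the law of $(\tau(\mathbf y),\mathbf y)$ is within $o(1)$ of $W(\cdot\mid\mathbf x)$ in total variation, uniformly in $\mathbf x$. The detector computes this pair and applies the optimal test for $W$. The claim follows from (8) with $c=1-\alpha$. ∎

## C Proof for Theorem 3.4

**Part (a).** Choose $\alpha$ with $\kappa_\alpha(1-\ell_\mu(\delta))\ge1-\gamma$. Write $P=\sum_{k=1}^Kp_k\Pi_k$, with $p_k>0$ and each $\Pi_k$ a product distribution. Let $\mathcal S_k$ fill each missing entry independently from the corresponding marginal of $\Pi_k$. Lemmas A.1 and A.2 give

$$G(\Pi_k,Q\mathcal S_k)\le G(\Pi_k\mathcal E_\gamma,Q\mathcal E_\gamma). \tag{9}$$

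Let $S=[m]\setminus M$, and use the subscript $S$ for marginals. Let $f_S$ and $f_{k,S}$ be the densities of the absolutely continuous parts of $Q_S$ with respect to $P_S$ and $\Pi_{k,S}$.

We have $P\mathcal S_P=P$. Given $S$, the imputer maps the measure $f_SP_S$ to $f_S(\mathbf y_S)P(d\mathbf y)$, and it maps the singular part of $Q_S$ to a measure carried by a $P$-null set. Hence the absolutely continuous part of $Q\mathcal S_P$ has $P$-density $\mathbb E_Sf_S(\mathbf y_S)$. Likewise, that of $Q\mathcal S_k$ has $\Pi_k$-density $\mathbb E_Sf_{k,S}(\mathbf y_S)$.

As measures, $p_kf_S\Pi_{k,S}\le f_SP_S\le Q_S$. Therefore $p_kf_S\le f_{k,S}$ holds $\Pi_k$-almost everywhere, and

$$G(P,Q\mathcal S_P)=\sum_kp_k\int(\mathbb E_Sf_S)^\alpha\,d\Pi_k\le\sum_kp_k^{1-\alpha}G(\Pi_k,Q\mathcal S_k).$$

Apply (9), and then apply $\sum_kz_k^{1-\alpha}\le K^\alpha(\sum_kz_k)^{1-\alpha}$ to the densities of $p_k\Pi_k\mathcal E_\gamma$. This gives

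$$G(P,Q\mathcal S_P)\le K^\alpha G(P\mathcal E_\gamma,Q\mathcal E_\gamma).$$

Inequality (3) completes the proof with $c=1-\alpha$.

**Part (b).** Choose a set $A$ whose mass $\lambda=\pi(A)\in(0,1/2]$ satisfies $\gamma<\ell_\lambda(\delta)$. In the finite case take a least likely symbol. In the atomless case take $\lambda$ small.

Let the pairs $(V_i,x_i)$ be i.i.d. with $V_i\sim\mathrm{Bernoulli}(s)$ for a small $s>0$. The probability that $x_i\in A$ is $0$ if $V_i=1$ and $\lambda/(1-s)$ if $V_i=0$. Within $A$ and its complement, $x_i$ follows the conditional law of $\pi$. Then $x_i\sim\pi$, and as $s\to0$ the mutual informations satisfy

$$I(V_i;x_i)=s\,d(0\|\lambda)+O(s^2),\qquad I(V_i;y_i)=s\,d(\delta\lambda\|\lambda)+O(s^2).$$

By (1), we can fix $s$ with $I(V_i;y_i)<(1-\gamma)I(V_i;x_i)$. By the law of large numbers, the two sides are the limits in probability of $\iota_{\mathcal S_P}/m$ and $\iota_{\mathcal E_\gamma}/m$. Lemma A.3 applies. ∎

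## D Proof for Proposition 3.5

Choose $p\in(1/2,1)$ with $(1-\delta)p<1/2$, and let $Q_m=\mathrm{Bernoulli}(p)^{\otimes m}$. Under $Q_m$, with probability tending to one, the observed entries contain at most $m/2$ ones and at most $m/2$ zeros. Conditional on this permutation-invariant event, the imputed vector is exchangeable and has exactly $m/2$ ones. Its law is then $P_m$, so $R(P_m,Q_m;\mathcal S_{P_m})\to1$.

At missing rate $\gamma<1$, at least $(1-\gamma)m/2$ entries are observed, except with probability $e^{-\Omega(m)}$. Flag the sample if their average exceeds $(p+1/2)/2$. Hoeffding's inequality, which also holds for sampling without replacement, bounds both errors by $e^{-\Omega(m)}$. ∎

## E Proof for Lemma A.2

We use the monotone form of l'Hôpital's rule: if $F(0)=F_0(0)=0$, $F_0'>0$ and $F'/F_0'$ is nonincreasing, then $F/F_0$ is nonincreasing. Suppose $F,F_0$ are continuous on $[0,1]$, smooth on $[0,1)$, and vanish at zero together with their first derivatives, and that $F_0''>0$. Applying the rule twice gives

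$$F''/F_0''\text{ nonincreasing}\quad\Longrightarrow\quad F(\theta)\ge\frac{F_0(\theta)}{F_0(1)}F(1). \tag{10}$$

Define

$$\psi(t)=t\ln t-t+1,\qquad \psi_\alpha(t)=\frac{1-\alpha+\alpha t-t^\alpha}{\alpha(1-\alpha)}.$$

Both vanish with their first derivatives at $t=1$, and $\psi_\alpha''(t)=t^{\alpha-1}\psi''(t)=t^{\alpha-2}$. Write $\nu$ as $(1+g)\pi$ plus a singular part of mass $s$, where $g\ge-1$. For $\theta\in[0,1]$,

$$1-G(\pi,\nu N_{1-\theta})=\alpha(1-\alpha)\,\mathbb E_\pi\psi_\alpha(1+\theta g)+\alpha\theta s. \tag{11}$$

We compare $\theta=1-u$ with $\theta=1$.

**The case $\mu=0$.** Fix a value $g\ge-1$, and take $F(\theta)=\psi_\alpha(1+\theta g)$ and $F_0(\theta)=\psi_\alpha(1-\theta)$. The ratio

$$\frac{F''}{F_0''}=g^2\left(\frac{1-\theta}{1+\theta g}\right)^{2-\alpha}$$

is nonincreasing. Since $\psi_\alpha(0)=1/\alpha$ and $\psi_\alpha\ge\psi$ on $[0,1]$, (10) gives

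$$\psi_\alpha(1+(1-u)g)\ge\alpha\,\psi(u)\,\psi_\alpha(1+g).$$

Moreover $\psi(u)=1-\ell_0(u)\le1-u$, which handles the singular term in (11).

**The case $\mu>0$.** Now $s=0$ and $\mathbb E_\pi g=0$, and we may assume $g\not\equiv0$. Take $F(\theta)=\mathbb E_\pi\psi(1+\theta g)$ and $F_0(\theta)=d((1-\theta)\mu\|\mu)$. With $r=\mu/(1-\mu)\le1$,

$$F_0''(\theta)=\frac r{(1-\theta)(1+\theta r)}.$$

Fix $\theta<1$. Let $\tilde{\mathbb E}$ denote expectation under $(1+\theta g)\pi$, and put $z=g/(1+\theta g)$. Then

$$\tilde{\mathbb E}z=0,\qquad F''=\tilde{\mathbb E}z^2=:\sigma^2,\qquad -F'''=\tilde{\mathbb E}z^3.$$

Let $\beta=-\min g\in(0,1]$ and $A=\beta/(1-\theta\beta)$, so that $z\ge-A$. Expanding $\tilde{\mathbb E}[(z+A)(z-\sigma^2/A)^2]\ge0$ gives

$$-F'''/F''\ge\sigma^2/A-A.$$

Under $\pi$, the law of $g$ is a mixture of a point mass at $-\beta$, with weight $\mu$, and a distribution with mean $\beta r$. The function $t\mapsto t^2/(1+\theta t)$ is convex on $[-1,\infty)$, so

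$$\sigma^2\ge\frac{\mu\beta^2}{1-\theta\beta}+\frac{(1-\mu)\beta^2r^2}{1+\theta\beta r}=\frac{r\beta^2}{(1-\theta\beta)(1+\theta\beta r)}.$$

Consequently,

$$-\frac{F'''}{F''}\ge\frac{\beta r}{1+\theta\beta r}-\frac\beta{1-\theta\beta}\ge\frac r{1+\theta r}-\frac1{1-\theta}=-\frac{F_0'''}{F_0''}.$$

The second inequality holds because the derivative in $\beta$ is $r(1+\theta\beta r)^{-2}-(1-\theta\beta)^{-2}\le0$. Thus $F''/F_0''$ is nonincreasing, and (10) gives

$$\mathbb E_\pi\psi(1+(1-u)g)\ge(1-\ell_\mu(u))\,\mathbb E_\pi\psi(1+g). \tag{12}$$

All densities with respect to $\pi$ take values in $[0,1/\mu]$. On this interval,

$$\mu^{1-\alpha}\psi\le\psi_\alpha\le\psi/\alpha.$$

The first inequality follows by comparing second derivatives. The second follows from

$$\alpha\psi_\alpha(t)=1-t+t\,\frac{1-t^{\alpha-1}}{1-\alpha}\le1-t+t\ln t.$$

Combining these bounds with (11) and (12) proves the lemma. ∎

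## F Proof for Lemma B.1

Since $a'(u)=u^{-2}\ln(1-u)$ and $h(u/q)/u=a(u/q)/q$, we have for $0<u<1$

$$\Gamma'(a(u))=\frac{-\ln(1-u/q)}{-\ln(1-u)}\in(0,1).$$

The derivatives of the numerator and denominator have the decreasing ratio $(1-u)/(q-u)$. By the monotone l'Hôpital rule, $\Gamma'(a(u))$ is nonincreasing in $u$. As $a$ is decreasing, $\Gamma$ is increasing, convex and $1$-Lipschitz. These properties extend to zero by continuity.

Let $\mathcal B^+$ consist of the sets within Hamming distance $m^{2/3}$ of $\mathcal B$. Then $|\mathcal B^+|\le|\mathcal B|(m+1)^{m^{2/3}}$. For a fixed $M\in\mathcal M$, let $D$ be the distance from $\mathrm{thin}(M)$ to $\mathcal B$. By the bounded differences inequality, a deviation of $D$ from its mean by $t$ in a given direction has probability at most $e^{-2t^2/m}$. Since $\Pr(D=0)\ge1/m$, we get $\mathbb ED\le\sqrt{(m\ln m)/2}$. Hence $\Pr(\mathrm{thin}(M)\notin\mathcal B^+)=o(1)$, uniformly.

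Now draw $M$ uniformly from $\mathcal M$ and let $B=\mathrm{thin}(M)$. Conditioning on whether $B\in\mathcal B^+$ bounds its Shannon entropy:

$$H(B)\le\ln|\mathcal B|+o(m). \tag{13}$$

Identify sets with their indicator vectors, and put $u_i=\Pr(M_i=1\mid M_{<i})$. Then

$$\sum_i\mathbb Eh(u_i)=\ln|\mathcal M|,\qquad k:=\sum_i\mathbb Eu_i=\delta m+O(m^{2/3}).$$

Given $M_{<i}$, the variable $B_i$ is independent of $B_{<i}$ and equals one with probability $u_i/q$. The chain rule and Jensen's inequality with weights $u_i/k$ give

$$H(B)\ge\sum_i\mathbb Eh(u_i/q)=\sum_i\mathbb E\big[u_i\,\Gamma(a(u_i))\big]\ge k\,\Gamma\!\left(\frac{\ln|\mathcal M|}k\right),$$

where terms with $u_i=0$ are omitted. Since $\ln|\mathcal M|\le m\ln2$ and $\Gamma$ is Lipschitz, replacing $k$ by $\delta m$ changes the right side by $o(m)$. Together with (13), this proves the lemma. ∎
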